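\documentclass[a4paper,12pt]{article}
\usepackage{amssymb,amsmath}
\usepackage{enumerate}

\title{A Short Proof of the Differential Characterization of Quasi-Concave Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Hosoya (2022) characterized quasi-concavity for functions on an open convex subset of a Banach space whose derivative is a positive multiple of a nonvanishing $C^1$ field. This paper gives a short proof of his theorem. We bend a line segment into a parabola and apply the second derivative test of one-variable calculus. The proof needs no implicit function theorem, multiplier rule, or Dini derivatives. It also shows that the space need not be complete and that the field need only be differentiable.
\end{abstract}

\section{Introduction}
A $C^2$ function without critical points on an open convex subset of $\mathbb{R}^n$ is quasi-concave exactly when its Hessian is negative semi-definite on the kernel of its derivative. This criterion goes back to Crouzeix (1980) and Otani (1983); see also Crouzeix and Ferland (1982) and Zeelenberg (1982). Hosoya (2022) extended it to $C^1$ functions on a Banach space that satisfy
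\[Df(x)=\lambda(x)g(x),\]
where $g$ is $C^1$ and $\lambda$ is positive and continuous. In his theorem, $Dg$ takes the place of the Hessian, which may not exist. Such functions arise in consumer theory, with $f$ a utility function and $g$ an inverse demand function.

The difficulty lies in the word ``semi-definite.'' If $f$ is not quasi-concave, then its restriction to some segment has an interior minimum. A negative definite form rules this out at once, but for a semi-definite form the second derivative test is inconclusive. Hosoya therefore constructs a level curve of $f$ by the implicit function theorem, estimates the Dini derivatives of its slope, deduces the sign of the slope by a Rolle-type argument, and finally compares the curve with the segment. The related argument in Hosoya (2025) also compares a segment with a curve in a level set.

The purpose of this paper is to remove all of these steps. Along a curve $\gamma$, the second derivative test involves the quantity
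\[\langle \gamma',Dg(\gamma)\gamma'\rangle+\langle \gamma'',g(\gamma)\rangle.\]
At a critical point of $f\circ\gamma$, the hypothesis makes the first term nonpositive. The second term vanishes on a segment, but an arbitrarily slight bend makes it negative, and the bend can be chosen so that an interior minimum survives. The easy argument for the definite case then settles the semi-definite case. The same test also proves necessity.

Several ingredients are borrowed. The choice of the last minimizer on a segment and of a transversal direction is taken from Hosoya's proof. Making a weak differential inequality strict by a small perturbation is the usual way to prove the weak maximum principle (Gilbarg and Trudinger, 1983, Section 3.1). Detecting nonconvexity with a quadratic test object is familiar from the study of convex domains (H\"ormander, 1994, Section 2.1). Our contribution is the explicit perturbation of the segment, which we have not seen used for this theorem.

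Among related results, Crouzeix and Ferland (1996) characterize generalized monotonicity of vector fields on $\mathbb{R}^n$ by conditions of the same type, and Crouzeix and Rapcs\'ak (2005) study the integrability of such fields. Barron, Goebel and Jensen (2013) and Khanh and Phat (2018) give second-order conditions for nonsmooth functions. Our proof uses none of the results cited in this section.

Subsection 2.1 fixes the notation and the assumptions. Subsection 2.2 proves the characterization, followed by Hosoya's sufficient condition for strict quasi-concavity. Section 3 comments on the proof and its hypotheses.

\section{Main Results}

\subsection{Preliminaries}
Let $X$ be a real normed space with dual $X'$, and let $\langle x,x'\rangle$ denote the value of $x'\in X'$ at $x\in X$. The closed segment between $x$ and $y$ is written $[x,y]$. Derivatives are Fr\'echet derivatives, so differentiable maps are continuous and obey the chain and product rules.

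Let $U\subset X$ be open and convex. We call $f:U\to\mathbb{R}$ {\bf quasi-concave} if $f(z)\ge\min\{f(x),f(y)\}$ whenever $x,y\in U$ and $z\in[x,y]$. We call it {\bf strictly quasi-concave} if this inequality is strict for $z\in[x,y]\setminus\{x,y\}$.

Throughout Section 2, $f:U\to\mathbb{R}$ and $g:U\to X'$ are differentiable maps such that
\begin{equation}\label{VEC}
Df(x)=\lambda(x)g(x),\qquad \lambda(x)>0
\end{equation}
for every $x\in U$. No regularity of $\lambda$ is assumed. Hosoya (2022) requires in addition that $X$ be complete, that $f$ and $g$ be $C^1$, and that $\lambda$ be continuous, and he calls such an $f$ a $C^1_*$ function. His Theorems 1 and 2 are therefore contained in the two theorems below.

\subsection{Results}

\noindent
{\bf Theorem 1}. Let $U$, $f$ and $g$ be as in Subsection 2.1, and assume that $Df$ vanishes nowhere on $U$. Then each of the following statements implies the other.

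\begin{enumerate}[1)]
\item The function $f$ is quasi-concave on $U$.

\item If $x\in U$, $w\in X$ and $\langle w,g(x)\rangle=0$, then $\langle w,Dg(x)w\rangle\le 0$.
\end{enumerate}

\vspace{12pt}
\noindent
{\bf Proof}. We begin by checking that the second derivative test works with $g$ in place of $Df$.

\vspace{12pt}
\noindent
{\bf Lemma 1} (second derivative test). Let $\gamma:\mathbb{R}\to X$ be twice differentiable, and let $s$ satisfy $\gamma(s)\in U$ and $\langle\gamma'(s),g(\gamma(s))\rangle=0$. Put
\[Q=\langle\gamma'(s),Dg(\gamma(s))\gamma'(s)\rangle+\langle\gamma''(s),g(\gamma(s))\rangle.\]
Then $f\circ\gamma$ has a strict local minimum at $s$ if $Q>0$, and a strict local maximum at $s$ if $Q<0$.

\vspace{12pt}
\noindent
{\bf Proof of Lemma 1}. The function $\varphi(t)=\langle\gamma'(t),g(\gamma(t))\rangle$ satisfies $\varphi(s)=0$ and $\varphi'(s)=Q$. If $Q\neq 0$, then $\varphi(t)$ has the sign of $Q\cdot(t-s)$ for $t$ near $s$. By (\ref{VEC}), so does $(f\circ\gamma)'(t)=\lambda(\gamma(t))\varphi(t)$, and the mean value theorem gives the claim. $\blacksquare$

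\vspace{12pt}
Assume 1), and let $\langle w,g(x)\rangle=0$. If $\langle w,Dg(x)w\rangle>0$, then Lemma 1 with $\gamma(t)=x+tw$ and $s=0$ gives $f(x)<\min\{f(x-tw),f(x+tw)\}$ for small $t>0$, contrary to 1). Hence 2) holds.

Conversely, assume 2), and suppose that the minimum of $f$ on some segment $[x,y]\subset U$ is smaller than both $f(x)$ and $f(y)$. The minimizers form a compact set; let $z$ be the one nearest to $y$. Since $g(z)\neq 0$ and $g$ is continuous, there are $p\in X$ and an open ball $B\subset U$ centered at $z$ such that $\langle p,g(\cdot)\rangle>0$ on $B$. Let $v$ be a positive multiple of $y-x$ so small that $z\pm v\in B\cap[x,y]$. By the choice of $z$,
\[f(z-v)\ge f(z),\qquad f(z+v)>f(z).\]
For $\varepsilon>0$, consider the parabola
\begin{equation}\label{PAR}
\gamma(t)=z+tv-\varepsilon t(t+1)p,
\end{equation}
which satisfies $\gamma(-1)=z-v$, $\gamma(0)=z$ and $\gamma(1)=z+v-2\varepsilon p$. Fix $\varepsilon$ so small that $\gamma([-1,1])\subset B$ and $f(\gamma(1))>f(z)$. Then $f(\gamma(\pm1))\ge f(\gamma(0))$, so the minimum of $f\circ\gamma$ on $[-1,1]$ is attained at some interior point $s$.

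At this point $(f\circ\gamma)'(s)=0$, and thus $\langle\gamma'(s),g(\gamma(s))\rangle=0$ by (\ref{VEC}). By 2), the number $Q$ of Lemma 1 satisfies
\[Q\le\langle\gamma''(s),g(\gamma(s))\rangle=-2\varepsilon\langle p,g(\gamma(s))\rangle<0.\]
So $f\circ\gamma$ has a strict local maximum at its minimizer $s$, which is impossible. Hence 1) holds. $\blacksquare$

\vspace{12pt}
When the inequality in 2) is strict, no bending is needed, and Lemma 1 gives the usual argument.

\vspace{12pt}
\noindent
{\bf Theorem 2}. Let $U$, $f$ and $g$ be as in Subsection 2.1. Assume that $\langle w,Dg(x)w\rangle<0$ whenever $x\in U$, $w\in X\setminus\{0\}$ and $\langle w,g(x)\rangle=0$. Then $f$ is strictly quasi-concave.

\vspace{12pt}
\noindent
{\bf Proof}. Otherwise, there are distinct $x,y\in U$ such that, for $\gamma(t)=x+t(y-x)$, the minimum of $f\circ\gamma$ on $[0,1]$ is attained at an interior point $s$. Then $\langle y-x,g(\gamma(s))\rangle=0$ and $\gamma''=0$, so $Q<0$. By Lemma 1, the minimizer $s$ is a strict local maximizer, which is impossible. $\blacksquare$

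\section{Remarks}
The factor $t(t+1)$ in (\ref{PAR}) has a simple explanation. The weak inequality $f(z-v)\ge f(z)$ could be destroyed by a perturbation, so we keep the points $z-v$ and $z$ fixed. The strict inequality $f(z+v)>f(z)$ is stable, so the point $z+v$ is allowed to move. We never have to locate the new minimizer $s$, and condition 2) is applied only once, to the vector $\gamma'(s)$ at the point $\gamma(s)$.

Because no differential inequality is integrated along a curve, the continuity of $Dg$ plays no part. This does enlarge the class of functions covered. Let $\psi:\mathbb{R}\to\mathbb{R}$ be twice differentiable but not $C^2$, and put
\[f(x_1,x_2)=x_2-\psi(x_1).\]
Every $g$ satisfying (\ref{VEC}) has $g_2>0$ and $g_1/g_2=-\psi'(x_1)$. Hence no such $g$ is $C^1$, and $f$ is not $C^1_*$. Theorem 1 nevertheless applies, with $g=Df$.

Finally, the assumption $Df\neq0$ was used only at the point $z$. This point is not a local maximizer of $f$, because $f(z+tv)>f(z)$ for $0<t\le1$. Consequently, Theorem 1 holds with the same proof if we assume only that every critical point of $f$ is a local maximizer. For twice differentiable functions on $\mathbb{R}^n$, criteria of this kind are classical; see Crouzeix and Ferland (1982). Some condition on critical points is necessary. As Hosoya (2022) observes, $f(x_1,x_2)=x_1^4$ satisfies 2) with $g=Df$ and is not quasi-concave.

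\section*{Reference}

\begin{description}

\item{[1]} Barron, E. N., Goebel, R. and Jensen, R. R. (2013) ``Quasiconvex Functions and Nonlinear PDEs.'' Transactions of the American Mathematical Society 365, pp.4229-4255.

\item{[2]} Crouzeix, J.-P. (1980) ``On Second Order Conditions for Quasiconvexity.'' Mathematical Programming 18, pp.349-352.

\item{[3]} Crouzeix, J.-P. and Ferland, J. A. (1982) ``Criteria for Quasi-Convexity and Pseudo-Convexity: Relationships and Comparisons.'' Mathematical Programming 23, pp.193-205.

\item{[4]} Crouzeix, J.-P. and Ferland, J. A. (1996) ``Criteria for Differentiable Generalized Monotone Maps.'' Mathematical Programming 75, pp.399-406.

\item{[5]} Crouzeix, J.-P. and Rapcs\'ak, T. (2005) ``Integrability of Pseudomonotone Differentiable Maps and the Revealed Preference Problem.'' Journal of Convex Analysis 12, pp.431-446.

\item{[6]} Gilbarg, D. and Trudinger, N. S. (1983) Elliptic Partial Differential Equations of Second Order. 2nd ed. Springer, Berlin.

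\item{[7]} H\"ormander, L. (1994) Notions of Convexity. Birkh\"auser, Boston.

\item{[8]} Hosoya, Y. (2022) ``Differential Characterization of Quasi-Concave Functions without Twice Differentiability.'' arXiv preprint, September 2022.

\item{[9]} Hosoya, Y. (2025) ``An Equivalence Result on the Order of Differentiability in Frobenius' Theorem.'' arXiv:2512.24218.

\item{[10]} Khanh, P. D. and Phat, V. T. (2018) ``On Second-order Conditions for Quasiconvexity and Pseudoconvexity of $\mathcal{C}^{1,1}$-smooth Functions.'' arXiv:1810.12783.

\item{[11]} Otani, K. (1983) ``A Characterization of Quasi-Concave Functions.'' Journal of Economic Theory 31, pp.194-196.

\item{[12]} Zeelenberg, K. (1982) ``Second-Order Properties of Quasi-Concave Functions.'' Vrije Universiteit Amsterdam; MPRA Paper No. 108258.

\end{description}

\end{document}
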